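# A Wishart lower bound for K-Means centroids, with application to discriminant analysis on undersampled problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized discriminant analysis can be accelerated by running K-Means inside each class and replacing the within-class scatter matrix by the scatter matrix of the sub-cluster centroids. The usual bounds for such a replacement go through the clustering error, and in high dimension they call for exponentially many sub-clusters. We show that far fewer suffice. For normal classes with an arbitrary common covariance matrix, the scatter matrix of the optimal K-Means centroids dominates, in the Laplace transform order, the Wishart matrix with the same number of degrees of freedom. The inequality is sharp, and it holds for every dimension and sample size.

We also prove a lower bound that holds in all directions simultaneously, once the number of centroids exceeds the effective dimension by a squared logarithmic factor. It follows that $r/\varepsilon$ centroids, up to this factor, span a subspace whose error is within $1+\varepsilon$ of that of the best $r$-dimensional subspace. For the approximation algorithm of Ye, Janardan, Park and Park, we obtain dimension-free bounds on its distance from the exact algorithm and on its misclassification rate.

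**Keywords:** K-Means, dimension reduction, linear discriminant analysis, low rank approximation, Wishart distribution.

## 1 Introduction

In text mining, face recognition and gene expression analysis, the dimension of the data often exceeds the number of samples. The scatter matrices of linear discriminant analysis (LDA) are then singular. The LDA/GSVD algorithm [6] handles this case through the generalized singular value decomposition (GSVD), and Ye, Janardan, Park and Park [16] found a trace criterion that it optimizes.

To lower the cost of the GSVD, the authors of [16] also proposed an approximation algorithm. It splits each class into a few sub-clusters by K-Means and keeps only their centroids. In their experiments, eight centroids per class did almost as well as the full data, in up to 7454 dimensions. Dhillon and Modha [4] had made a related observation: projecting documents onto the span of cluster centroids gives an error close to that of the truncated singular value decomposition (SVD). Both findings are empirical.

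The standard way to analyze centroids is to bound the error made in replacing each point by its centroid, as in the analyses of the Nyström method in [11, 17]. This error decreases very slowly. For a normal population with covariance eigenvalues $j^{-b}$, $b>1$, the best $s$ centroids have mean squared error of order $(\log s)^{1-b}$ [9], while the best $s$-dimensional subspace has error of order $s^{1-b}$. Measuring only the loss in covariance does not remove the difficulty. For bounded data, the optimal worst-case loss in the Frobenius norm is of order $(\log s)^{-1/2}$ [2, 7]. Passing to the population limit does not help either, since the optimal centroids of a normal population span a leading eigenspace whose dimension can be much smaller than $s$ [9, 12].

Much better guarantees are known for random sketches, both in low rank approximation [5] and in discriminant analysis [3, 8]. Their proofs use randomness that is generated independently of the data. A K-Means partition is selected by the data from exponentially many candidates, so those proofs do not apply to it.

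In this paper, we show that for normal data this selection does not decrease the scatter of the centroids in any direction, in a precise stochastic sense. The main tool is a map that moves the sub-clusters apart. The optimality of the partition makes this map one-to-one, and a change of variables then gives an exact inequality. Our contributions are the following:

1. A sharp comparison between the scatter matrix of K-Means centroids and a Wishart matrix (Theorem 3.1).
2. A dimension-free lower bound on this scatter matrix in the positive semi-definite order (Theorem 3.2).
3. A relative error bound for the subspace spanned by the centroids (Corollary 4.1).
4. Guarantees for the approximation algorithm of [16], on the training data and on new data (Theorems 4.1 and 4.2).

The results concern partitions that minimize the K-Means objective, and also partitions drawn from the associated Gibbs distribution. They do not cover arbitrary local minima reached by Lloyd's iteration.

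Section 2 reviews the two algorithms and fixes the model. The lower bounds are derived in Section 3 and applied in Section 4. Section 5 compares them with other bounds, and Section 6 concludes.

## 2 Generalized discriminant analysis and sub-clustering

Let $A=[A_1\ \cdots\ A_k]\in\mathbb R^{m\times n}$ have columns $a_1,\dots,a_n$, where $A_i$ holds the $n_i$ points of class $i$. Let $c^{(i)}$ be the centroid of class $i$ and $c$ the global centroid. The matrix $H_w$ is obtained from $A$ by subtracting from each column its class centroid, and $H_b$ has the columns $\sqrt{n_i}\,(c^{(i)}-c)$. The scatter matrices are $S_w=H_wH_w^T$ and $S_b=H_bH_b^T$. The criterion of [16] is to minimize
$$F_1(G)=\operatorname{trace}\big((G^TS_bG)^+\,G^TS_wG\big)$$
subject to $\operatorname{rank}(G^TH_b)=\operatorname{rank}(H_b)$.

Split class $i$ into $s_i$ nonempty sub-clusters, with sizes $n_i^u$ and centroids $c_i^{(u)}$. Let $\tilde H_w$ have the columns $\sqrt{n_i^u}\,(c_i^{(u)}-c^{(i)})$, and put
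$$\tilde S_w=\tilde H_w\tilde H_w^T,\qquad \nu=\sum_{i=1}^k(s_i-1).$$
Note that $\operatorname{range}(\tilde H_w)\subseteq\operatorname{range}(H_w)$.

The *exact algorithm* computes the GSVD of $(H_b^T,H^T)$ with $H=H_w$ and returns the first $\operatorname{rank}(H_b)$ generalized singular vectors. The *approximation algorithm* chooses the sub-clusters by K-Means and does the same with $H=\tilde H_w$. As in [6], the vectors are taken in the range of $[H_b\ H]$. If $\operatorname{rank}[H_b\ H]=\operatorname{rank}(H_b)+\operatorname{rank}(H)$, the form of the GSVD [16, Section 3.1] shows that the output $G$ satisfies
$$G^TS_bG=I,\qquad H^TG=0,\qquad \operatorname{range}(G)\subseteq\operatorname{range}[H_b\ H].\tag{1}$$

We use the classical model of LDA. The points are independent, and those of class $i$ have distribution $N(\mu_i,\Sigma)$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\cdots\ge\lambda_m\ge0$. No relation between $m$ and $n$ is assumed unless stated. For $\lambda>0$, define the effective dimension
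$$d_\lambda=1+\sum_{j=1}^m\frac{\lambda_j}{\lambda_j+\lambda}.$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\preceq$ for the positive semi-definite order. Three standard facts are needed.

* If $0\preceq X\preceq Y$, then $X^{1/2}\preceq Y^{1/2}$ [1, Chapter V].
* If $Z\in\mathbb R^{m\times n}$ has independent standard normal entries and $\Gamma$ is fixed, then with probability at least $1-e^{-L}$ [5, Section 10],
$$\|\Gamma Z\|\le\|\Gamma\|_F+\|\Gamma\|\big(\sqrt n+\sqrt{2L}\big).\tag{2}$$
* If $\sigma$ is a vector of independent random signs and $\Gamma\succeq0$ is nonzero, then
$$\Pr\big(\sigma^T\Gamma\sigma<\tfrac12\operatorname{trace}\Gamma\big)\le2\exp\big(-c_0\operatorname{trace}(\Gamma)/\|\Gamma\|\big),\tag{3}$$
where $c_0>0$ is an absolute constant. This is the Hanson–Wright inequality [15, Theorem 6.2.1], combined with $\|\Gamma\|_F^2\le\|\Gamma\|\operatorname{trace}\Gamma$.

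## 3 Lower bounds on the scatter of the centroids

We first express K-Means as a selection from a fixed family of matrices. Section 3.2 proves an exact inequality for every selection of this kind, and Section 3.3 derives from it a bound that is uniform over directions.

### 3.1 Selection by largest scatter

Given a sub-clustering, let $Q$ be the orthogonal projection onto the vectors in $\mathbb R^n$ that are constant on each sub-cluster and sum to zero on each class. Then $Q$ has rank $\nu$, and $\tilde S_w=AQA^T$. The K-Means cost, summed over the classes, equals $\operatorname{trace}(S_w)-\operatorname{trace}(\tilde S_w)$. Thus K-Means maximizes $\operatorname{trace}(AQA^T)$. Since $Q$ annihilates the class indicators, we may write $AQ=\Sigma^{1/2}ZQ$, where $Z\in\mathbb R^{m\times n}$ has independent standard normal entries.

We work in a slightly more general setting. Let $\mathcal Q$ be any finite family of symmetric $n\times n$ matrices with
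$$0\preceq Q\preceq I,\qquad\operatorname{trace}(Q)\ge\nu,$$
and let $b_Q$, for $Q\in\mathcal Q$, be fixed real numbers. Let $\hat Q=\hat Q(Z)$ maximize
$$f_Q(Z)=\operatorname{trace}(\Sigma ZQZ^T)+b_Q,$$
with ties broken by a fixed ordering of $\mathcal Q$. Define
$$W=Z\hat QZ^T,\qquad\tilde S_w=\Sigma^{1/2}W\Sigma^{1/2}.$$
K-Means is the case $b_Q=0$. In the proofs of this section we take $\Sigma$ diagonal and positive definite. This loses nothing, since we can pass to an eigenbasis and delete the rows with $\lambda_j=0$.

**Remark 3.1** The setting allows constraints or penalties on the sub-cluster sizes. By conditioning, the $b_Q$ may also be random and independent of $Z$. Taking them to be independent standard Gumbel variables divided by $\beta$ produces a partition with probability proportional to $\exp(-\beta\cdot\text{cost})$, for any $\beta>0$.

### 3.2 Comparison with the Wishart distribution

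For a projection of rank $\nu$ chosen without looking at the data, $\tilde S_w$ is a Wishart matrix with $\nu$ degrees of freedom. Selection clearly increases its trace. The difficulty is to show that this gain is not paid for in some direction, in particular one that is not an eigenvector of $\Sigma$. We need two lemmas.

**Lemma 3.1** *For every $m\times m$ matrix $B\succeq0$, the map*
$$T(Z)=Z+B\Sigma Z\hat Q(Z)$$
*is one-to-one on $\mathbb R^{m\times n}$.*

**Proof** Each $f_Q$ is convex, with gradient $2\Sigma ZQ$. Let $f=\max_Qf_Q$. For any $Z$ and $Z'$,
$$f(Z')\ge f_{\hat Q(Z)}(Z')\ge f(Z)+2\langle\Sigma Z\hat Q(Z),\,Z'-Z\rangle .$$
Exchange $Z$ and $Z'$ and add the two inequalities. With $Y=\Sigma Z\hat Q(Z)-\Sigma Z'\hat Q(Z')$, this gives $\langle Y,Z-Z'\rangle\ge0$.

If $T(Z)=T(Z')$, then $Z-Z'=-BY$, so $\langle Y,BY\rangle\le0$. Since $B\succeq0$, we get $BY=0$, and hence $Z=Z'$. ∎

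**Lemma 3.2** *For every $B\succeq0$,*
$$\mathbb E\exp\Big(-\tfrac12\operatorname{trace}\big((\Sigma B+B\Sigma+\Sigma B^2\Sigma)W\big)\Big)\le\det(I+B\Sigma)^{-\nu}.\tag{4}$$

**Proof** On the Borel set $\Omega_Q=\{Z:\hat Q(Z)=Q\}$, the map $T$ agrees with the linear map $Z\mapsto Z+B\Sigma ZQ$. Let $\beta_i\ge0$ be the eigenvalues of $B\Sigma$, and let $\omega_l\in[0,1]$ be those of $Q$. By Bernoulli's inequality, the determinant of this linear map is
$$\prod_{i,l}(1+\beta_i\omega_l)\ge\prod_{i,l}(1+\beta_i)^{\omega_l}\ge\det(I+B\Sigma)^{\nu}.$$
The sets $T(\Omega_Q)$ are disjoint by Lemma 3.1, so their standard normal measures sum to at most 1. Changing variables in each of them gives
$$1\ge\det(I+B\Sigma)^\nu\;\mathbb E\exp\Big(-\tfrac12\big(\|T(Z)\|_F^2-\|Z\|_F^2\big)\Big).$$
Finally, $\hat Q^2\preceq\hat Q$ implies
$$\begin{aligned}\|T(Z)\|_F^2-\|Z\|_F^2&=2\operatorname{trace}(B\Sigma W)+\operatorname{trace}(\Sigma B^2\Sigma\,Z\hat Q^2Z^T)\\&\le\operatorname{trace}\big((\Sigma B+B\Sigma+\Sigma B^2\Sigma)W\big),\end{aligned}$$
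and (4) follows. ∎

Changing variables along a monotone shift is a classical device in Gaussian analysis [14]. The first-order term of (4) in $B$ is a matrix counterpart of the extra degrees of freedom caused by model search, which were studied for regression in [10, 13]. A suitable choice of $B$ gives our first main result.

**Theorem 3.1** *For every $m\times m$ matrix $\Theta\succeq0$,*
$$\mathbb E\exp\Big(-\tfrac12\operatorname{trace}(\Theta\tilde S_w)\Big)\le\det(I+\Sigma\Theta)^{-\nu/2}.\tag{5}$$

The right-hand side is the value of the same expectation for the scatter matrix $\sum_{j\le\nu}x_jx_j^T$ of $\nu$ independent $N(0,\Sigma)$ vectors.

**Proof** Put $\Theta'=\Sigma^{1/2}\Theta\Sigma^{1/2}$ and
$$B=\big(\Sigma^{-1}(I+\Theta')\Sigma^{-1}\big)^{1/2}-\Sigma^{-1}.$$
Since $\Sigma^{-1}(I+\Theta')\Sigma^{-1}\succeq\Sigma^{-2}$, monotonicity of the square root gives $B\succeq0$. Moreover,
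$$(I+B\Sigma)^T(I+B\Sigma)=\Sigma(\Sigma^{-1}+B)^2\Sigma=I+\Theta'.$$
Hence $\Sigma B+B\Sigma+\Sigma B^2\Sigma=\Theta'$ and $\det(I+B\Sigma)=\det(I+\Sigma\Theta)^{1/2}$. As $\operatorname{trace}(\Theta'W)=\operatorname{trace}(\Theta\tilde S_w)$, inequality (4) becomes (5). ∎

**Corollary 3.1** *We have $\mathbb E\,\tilde S_w\succeq\nu\Sigma$. For every $w$ with $w^T\Sigma w>0$ and every $0<\rho<1$,*
$$\Pr\big(w^T\tilde S_ww\le\rho\,\nu\,w^T\Sigma w\big)\le(\rho e^{1-\rho})^{\nu/2}.$$

**Proof** Take $\Theta=\theta ww^T/(w^T\Sigma w)$ in (5). Differentiating at $\theta=0$ gives the first claim. Markov's inequality with $\theta=1/\rho-1$ gives the second. ∎

**Remark 3.2** For K-Means, the exponent in (5) cannot be improved for any $n$ and $s_i$. Let $\Sigma=\operatorname{diag}(\Sigma_1,\eta\Sigma_2)$ with $\Sigma_1\ne0$, and let $\eta\to0$. The partition converges almost surely to the unique optimum for the first block of rows, which is independent of the second block. So the second diagonal block of $\tilde S_w/\eta$ converges in distribution to a Wishart matrix with $\nu$ degrees of freedom.

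### 3.3 A bound in all directions simultaneously

The discriminant vectors depend on the data, so Corollary 3.1 cannot be applied to them. A union bound over a net of the sphere would require $\nu>m$, which excludes undersampled problems. Instead, we move a given direction along the path $x(t)=e^{-t\Sigma^{-1}}x(0)$ and apply Lemma 3.2 at each time. The coordinates of small variance disappear early, so large nets are needed only for a short time.

Fix $\lambda>0$ and a number
$$L\ge\log\big(3n(1+\lambda_1/\lambda)\big).\tag{6}$$
For the next two lemmas, rescale so that $\lambda=1$, write $d=d_\lambda$, and assume $n\ge2$ and $d\le n$. Put $N=e^L$, so that $N\ge6$ and $n,\nu,\lambda_1\le N$.

Let $p$ be the number of eigenvalues with $\lambda_j\ge1/n$, and assume $p\ge1$. Each of them contributes at least $1/(n+1)$ to $d$, so $p\le n(n+1)\le N^2$. Let $D$ and $W_p$ be the leading $p\times p$ blocks of $\Sigma$ and $W$. For $\xi\in\mathbb R^p$, define
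$$\Psi(\xi)=\xi^TDW_p\xi+\tfrac12\|\xi\|^2\,\xi^TDW_pD\xi-\nu\log(1+\xi^TD\xi).$$
Lemma 3.2 with $B=\xi\xi^T$, padded with zeros, states that
$$\mathbb E\,e^{-\Psi(\xi)}\le1.\tag{7}$$

**Lemma 3.3** *With probability at least $1-2/N$, the following holds for all $q=1,\dots,p$. If $\|\xi\|^2\le N$ and $|\xi_j|<N^{-9}$ for all $j>q$, then $\Psi(\xi)\ge-13Lq$.*

**Proof** The mean of $\operatorname{trace}(W_p)$ is at most $np\le N^3$. Hence $\|W_p\|\le N^4$ with probability at least $1-1/N$. In that case, on the ball $\|\xi\|^2\le N$,
$$\|\nabla\Psi\|\le2N^{11/2}+2N^{15/2}+2N^{5/2}\le N^8.$$

Let $\mathcal G_q$ be the set of points of $N^{-9}\mathbb Z^p$ that lie in this ball and are supported on the first $q$ coordinates. It has at most $(2N^{19/2}+1)^q\le N^{10q}$ elements. By (7), each of them satisfies $\Psi\ge-12Lq$ except with probability $N^{-12q}$. The total failure probability is at most $\sum_{q\ge1}N^{-2q}\le1/N$.

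Now let $\xi$ be as in the statement, and round its coordinates toward zero to multiples of $N^{-9}$. The result lies in $\mathcal G_q$ and is within $\sqrt p\,N^{-9}\le N^{-8}$ of $\xi$. Therefore $\Psi(\xi)\ge-12Lq-1\ge-13Lq$. ∎

**Lemma 3.4** *On the event of Lemma 3.3, for every $0<\eta\le1$ and every $u\in\mathbb R^p$ with $u^T(D+I)u\le1$,*
$$u^TD^{1/2}W_pD^{1/2}u\ \ge\ \nu\,u^TDu-1-\nu\eta-\frac{1040L^2d}{\eta}.$$

**Proof** For $t\ge0$, define
$$x(t)=e^{-tD^{-1}}D^{1/2}u,\qquad y(t)=D^{-1}x(t),\qquad\Delta(t)=\nu\|x(t)\|^2-x(t)^TW_p\,x(t).$$
Then $\|x\|\le1$, $x'=-y$, and $\Delta'=2(x^TW_py-\nu x^Ty)$. We must bound $\Delta(0)$ from above, and we may assume that it is positive.

Put $\alpha(t)=\eta(1+t)$ and $\xi(t)=\sqrt{\alpha(t)}\,y(t)$. Since $\lambda_j\ge1/n$, we have $(1+t)/\lambda_j\le n(1+t/\lambda_j)\le ne^{t/\lambda_j}$. Hence
$$\xi_j(t)^2=\eta\,\frac{1+t}{\lambda_j}\,u_j^2e^{-2t/\lambda_j}\le n\,u_j^2e^{-t/\lambda_j}.$$
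So $\|\xi(t)\|^2\le N$, and $|\xi_j(t)|<N^{-9}$ whenever $t>19L\lambda_j$. Let $t_*=19L\lambda_1$, and let $q(t)$ be the number of $j\le p$ with $t\le19L\lambda_j$. By Lemma 3.3,
$$\Psi(\xi(t))\ge-13L\,q(t)\qquad(0\le t\le t_*).\tag{8}$$

On the other hand, $\log(1+v)\ge v-v^2/2$ for $v\ge0$ gives
$$\begin{aligned}\Psi(\xi(t))&=\alpha\,x^TW_py+\tfrac12\alpha^2\|y\|^2\,x^TW_px-\nu\log(1+\alpha\,x^Ty)\\&\le\tfrac12\alpha\Delta'+\tfrac12\alpha^2\|y\|^2\,x^TW_px+\tfrac12\nu\alpha^2(x^Ty)^2.\end{aligned}$$
We always have $(x^Ty)^2\le\|y\|^2$. As long as $\Delta(t)\ge0$, we also have $x^TW_px\le\nu$. At such times $t\le t_*$, (8) yields
$$-\Delta'(t)\le2\nu\,\alpha(t)\|y(t)\|^2+\frac{26L\,q(t)}{\alpha(t)}.\tag{9}$$

Integrate (9) from 0 to the first zero of $\Delta$, or to $t_*$ if that comes first. At the endpoint, $\Delta\le\nu e^{-38L}\le1$. The two integrals that arise are bounded by
$$\int_0^\infty(1+t)\|y(t)\|^2dt=\sum_{j\le p}u_j^2\Big(\frac12+\frac{\lambda_j}4\Big)\le\frac12$$
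and
$$\int_0^{t_*}\frac{q(t)}{1+t}\,dt=\sum_{j\le p}\log(1+19L\lambda_j)\le40Ld.$$
For the last inequality, a term with $\lambda_j\le1$ is at most $19L\lambda_j$. A term with $\lambda_j>1$ is at most $\log(1+19L)+\log\lambda_1\le20L$. In both cases it is at most $40L\lambda_j/(1+\lambda_j)$.

It follows that $\Delta(0)\le1+\nu\eta+1040L^2d/\eta$. ∎

Adding back the coordinates of very small variance gives our second main result.

**Theorem 3.2** *Let $\lambda>0$ and $0<\varepsilon\le1$, and let $L$ satisfy (6). If*
$$\nu\ge4\cdot10^4\,\varepsilon^{-2}L^2d_\lambda,$$
*then with probability at least $1-3e^{-L}$,*
$$\frac1\nu\tilde S_w+\lambda I\ \succeq\ (1-\varepsilon)(\Sigma+\lambda I).\tag{10}$$

**Proof** Rescale so that $\lambda=1$, and put $\eta=\varepsilon/6$. The hypothesis gives $\nu\eta^2\ge1040L^2d$. In particular $d\le\nu\le n$, $n\ge2$ and $\nu\eta\ge1$.

Let $Y_1$ consist of the first $p$ rows of $\Sigma^{1/2}Z$, and $Y_2$ of the others. The eigenvalues that belong to $Y_2$ are less than $1/n$, and their sum is at most $2d$. By (2), with probability at least $1-e^{-L}$,
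$$\|Y_2\|\le\sqrt{2d}+1+\sqrt{2L}\le\eta\sqrt\nu .$$
Assume this event and, if $p\ge1$, the event of Lemma 3.3.

Take any $w$ with $w^T(\Sigma+I)w=1$, and let $u$ consist of its first $p$ coordinates. Define $\beta\in[0,1]$ by $\beta^2=\max(u^TDu-3\eta,\,0)$, with $\beta=0$ if $p=0$. Lemma 3.4 gives $\|\hat Q^{1/2}Y_1^Tu\|\ge\beta\sqrt\nu$. By the triangle inequality,
$$\frac1\nu\,w^T\tilde S_ww\ge\big(\max(\beta-\eta,0)\big)^2\ge\beta^2-2\eta\ge u^TDu-5\eta .$$
Also $w^T\Sigma w-u^TDu\le1/n\le\eta$. Hence $w^T(\tilde S_w/\nu+I)w\ge1-6\eta=1-\varepsilon$. ∎

**Remark 3.3** Some assumption on the distribution is necessary. Consider one class with the $2s$ points $(j,\pm\eta)$, $j=1,\dots,s$, where $\eta^2=1/(5s)$, and split it into $s$ sub-clusters. Grouping the points in vertical pairs costs $2/5$, and any other partition costs at least $1/2$. So all $s$ centroids lie on a line, although the dimension is 2 and the condition number of $S_w$ is polynomial in $s$.

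## 4 Approximation algorithm

We return to K-Means sub-clusters. Let $P$ be the orthogonal projection onto $\operatorname{range}(\tilde H_w)$. The standing condition in this section is that $\lambda$ and $L$ satisfy (6) and
$$\nu\ge C_0L^2d_\lambda,\qquad C_0=1.6\cdot10^5.\tag{11}$$
We have not tried to optimize the constant.

### 4.1 Variance left outside the span of the centroids

By (1), the approximation algorithm selects directions that are orthogonal to $\operatorname{range}(\tilde H_w)$. The next result shows that all such directions have small within-class variance.

**Proposition 4.1** *Under (6) and (11), with probability at least $1-4e^{-L}$,*
$$\|(I-P)\Sigma(I-P)\|\le\lambda,\qquad\|(I-P)S_w(I-P)\|\le3n\lambda .$$

**Proof** Apply Theorem 3.2 with $\varepsilon=1/2$. If $Pw=0$, then $\tilde S_ww=0$, and (10) reduces to $w^T\Sigma w\le\lambda\|w\|^2$.

For the second bound, note that $S_w\preceq\Sigma^{1/2}ZZ^T\Sigma^{1/2}$. Apply (2) with $\Gamma=(\Sigma+\lambda I)^{-1/2}\Sigma^{1/2}$. Since $n\ge\nu$, condition (11) gives
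$$\|\Gamma Z\|\le\sqrt{d_\lambda}+\sqrt n+\sqrt{2L}\le1.1\sqrt n .$$
Thus $S_w\preceq1.21\,n(\Sigma+\lambda I)$, and the second bound follows from the first. ∎

**Corollary 4.1** *Let $r\ge1$ and $0<\varepsilon\le1$, and suppose $\tau_r=\sum_{j>r}\lambda_j>0$. Let $L$ satisfy (6) with $\lambda=\varepsilon\tau_r/r$. If $\nu\ge3C_0L^2r/\varepsilon$, then with probability at least $1-4e^{-L}$,*
$$\operatorname{trace}\big((I-P)\Sigma\big)\le(1+\varepsilon)\,\tau_r$$
*and*
$$\|(I-P)H_w\|_F^2\le\min_{\operatorname{rank}X\le r}\|H_w-X\|_F^2+3\varepsilon n\tau_r .$$

**Proof** We have $d_\lambda\le1+r+\tau_r/\lambda\le3r/\varepsilon$, so (11) holds. By Proposition 4.1, the $r$ largest eigenvalues of $(I-P)\Sigma(I-P)$ sum to at most $r\lambda=\varepsilon\tau_r$. By interlacing, its $j$th eigenvalue is at most $\lambda_j$, so the others sum to at most $\tau_r$. The same argument applied to $S_w$ gives the second inequality. ∎

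Here $\tau_r$ is the mean squared error of the best $r$-dimensional subspace. For one class, the span of the centroids contains both $c$ and $\operatorname{range}(\tilde H_w)$. Corollary 4.1 therefore proves, for normal data and Euclidean K-Means, the closeness to the SVD that was observed for text data and spherical K-Means in [4].

### 4.2 Distance from the exact solution

Suppose that $k\ge2$ and that the problem is undersampled, in the sense that $\operatorname{rank}(\Sigma)\ge n-1$. Then, almost surely, $H_b$, $H_w$ and $[H_b\ H_w]$ have ranks $k-1$, $n-k$ and $n-1$. Hence (1) holds for the output $G_*$ of the exact algorithm. Since $\operatorname{range}(\tilde H_w)\subseteq\operatorname{range}(H_w)$, it also holds for the output $\tilde G$ of the approximation algorithm.

In particular $F_1(G_*)=0$. We measure the class separation found by the exact algorithm by
$$\gamma^2=\min\big\{g^TS_b\,g/n:\ g\in\operatorname{range}(G_*),\ \|g\|=1\big\}=\frac1{n\|G_*\|^2}.$$

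**Theorem 4.1** *Assume $\operatorname{rank}(\Sigma)\ge n-1$, (6) and (11). With probability at least $1-4e^{-L}$, we have $F_1(\tilde G)\le3(k-1)\lambda/\gamma^2$ and, after multiplying $\tilde G$ on the right by an orthogonal matrix,*
$$\sum_{j=1}^n\big\|\tilde G^T(a_j-c)-G_*^T(a_j-c)\big\|^2\le\frac{3\lambda}{\gamma^2}\sum_{j=1}^n\big\|G_*^T(a_j-c)\big\|^2.\tag{12}$$

**Proof** By (1), the rows of $G_*^TH_b$ and the rows of $\tilde G^TH_b$ are two orthonormal bases of the row space of $H_b$. After an orthogonal change of the reduced coordinates, $\tilde G^TH_b=G_*^TH_b$.

The columns of $G_*-\tilde G$ are then orthogonal to $\operatorname{range}[H_b\ \tilde H_w]$, while those of $\tilde G$ lie in it. So $\tilde G$ is an orthogonal projection of $G_*$, and
$$\|\tilde G\|_F^2\le\|G_*\|_F^2\le\frac{k-1}{n\gamma^2}.$$
Since $P\tilde G=0$, Proposition 4.1 gives
$$F_1(\tilde G)=\operatorname{trace}(\tilde G^TS_w\tilde G)\le3n\lambda\|\tilde G\|_F^2\le3(k-1)\lambda/\gamma^2.$$

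For $a_j$ in class $i$, write $a_j-c=(a_j-c^{(i)})+(c^{(i)}-c)$. The two transformations agree on the second term, and $G_*^T$ annihilates the first. Hence the sum on the left of (12) equals $F_1(\tilde G)$, and the sum on the right equals $\operatorname{trace}(G_*^TS_bG_*)=k-1$. ∎

To read off the number of sub-clusters, fix $\gamma_0>0$ and take $\lambda=\varepsilon\gamma_0^2/3$. With the stated probability, the relative squared error in (12) is at most $\varepsilon$ whenever $\gamma\ge\gamma_0$, provided that
$$\nu\ge C_0L^2\min_{r\ge0}\Big(1+r+\frac{3\tau_r}{\varepsilon\gamma_0^2}\Big).$$
This condition does not involve $m$, and it involves $n$ only through $L$. It concerns the total number of sub-clusters, so the classes share the cost.

### 4.3 Misclassification rate

Consider two classes of size $n/2$. A new point is assigned to the class whose centroid is nearer in the reduced space. Let $\delta=\mu_1-\mu_2$. Write its coordinates in an eigenbasis of $\Sigma$, and order their squares as $\delta_{(1)}^2\ge\delta_{(2)}^2\ge\cdots$. Put
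$$\kappa=\sum_{j>2\nu}\delta_{(j)}^2 .$$

**Theorem 4.2** *Assume (6), (11) and $\kappa>0$. With probability at least*
$$1-4e^{-L}-2\exp\big(-c_0\kappa/\delta_{(\nu+1)}^2\big)$$
*over $H_w$, the conditional probability, given $H_w$, that the approximation algorithm misclassifies a new point is at most $2\exp\big(-\kappa/(256\lambda)\big)$.*

**Proof** Work in the eigenbasis. The projection $P$ is a function of $H_w$, which is independent of the class centroids. Put $\delta'=(I-P)\delta$ and $\Sigma'=(I-P)\Sigma(I-P)$.

We first show that $\delta'$ is long. Let $\sigma$ be an independent vector of random signs, and let $E=\operatorname{diag}(\sigma)$. Replacing $H_w$ by $EH_w$ preserves its distribution and the K-Means partition, and it replaces $P$ by $EPE$. So $\|\delta'\|$ has the same distribution as $\|(I-P)E\delta\|$.

Let $P'$ project onto the sum of $\operatorname{range}(P)$ and the $\nu$ coordinate axes on which $|\delta_j|$ is largest. Then
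$$\|(I-P)E\delta\|^2\ge\sigma^T\Gamma\sigma,\qquad\Gamma=\operatorname{diag}(\delta)(I-P')\operatorname{diag}(\delta).$$
The diagonal entries of $P'$ lie in $[0,1]$ and sum to at most $2\nu$, so $\operatorname{trace}\Gamma\ge\kappa$. Also $\|\Gamma\|\le\delta_{(\nu+1)}^2$. By (3) and Proposition 4.1, with the stated probability,
$$\|\delta'\|^2\ge\kappa/2,\qquad\|\Sigma'\|\le\lambda .$$

Now fix such an $H_w$, and let $x$ be a new point of class 1. The other class is symmetric. The vectors
$$U=(I-P)(c^{(1)}-c^{(2)})\sim N\big(\delta',\tfrac4n\Sigma'\big),\qquad V=(I-P)(x-c)\sim N\big(\tfrac12\delta',(1+\tfrac1n)\Sigma'\big)$$
are independent. Almost surely $U\ne0$, and then (1) shows that $\tilde G$ is a multiple of $U$. So an error requires $U^TV\le0$.

Write $U=\delta'+h$ and take $\theta=1/(16\lambda)$. We have
$$-U^T\delta'\le\tfrac12\|h\|^2-\tfrac12\|\delta'\|^2,\qquad U^T\Sigma'U\le2\lambda\big(\|\delta'\|^2+\|h\|^2\big).$$
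Integrating over $V$ first, we obtain
$$\Pr(U^TV\le0)\le\mathbb E\exp\Big(-\frac\theta2U^T\delta'+\theta^2U^T\Sigma'U\Big)\le\exp\Big(-\frac{\|\delta'\|^2}{128\lambda}\Big)\,\mathbb E\exp\Big(\frac{3\|h\|^2}{128\lambda}\Big).$$
The last expectation equals $\det\big(I-3\Sigma'/(16n\lambda)\big)^{-1/2}$, which is at most $\exp\big(3\operatorname{trace}(\Sigma')/(16n\lambda)\big)$. By interlacing,
$$\operatorname{trace}\Sigma'\le\sum_j\min(\lambda_j,\lambda)\le2\lambda d_\lambda\le2\lambda n.$$
So that expectation is at most $e^{3/8}<2$, and the result follows. ∎

## 5 Comparison between different bounds

We illustrate the results on the spectrum $\lambda_j=j^{-b}$ with $b>1$. The number of classes is fixed, $m\ge4\nu$, and implied constants may depend on the exponents. Here $d_\lambda=O(\lambda^{-1/b})$ for $\lambda\le1$. Once $\nu$ exceeds a constant multiple of $\log^2n$, conditions (6) and (11) hold with $L=O(\log n)$ and
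$$\lambda=O\big((\nu/\log^2n)^{-b}\big).$$
Table 1 lists the variance $\operatorname{trace}((I-P)\Sigma)$ left outside a subspace of dimension at most $\nu$.

| Subspace | Source of the bound | Residual variance |
|---|---|---|
| Leading eigenvectors of $\Sigma$ | optimal | $\Theta(\nu^{1-b})$ |
| Centroids of random sub-clusters | Gaussian sketch [5], in expectation | $O(\nu^{1-b})$ |
| K-Means centroids | clustering error of the population [9] | $O((\log\nu)^{1-b})$ |
| K-Means centroids | Proposition 4.1 | $O((\nu/\log^2n)^{1-b})$ |

Table 1: Residual variance for $\lambda_j=j^{-b}$

To certify a residual of $\varepsilon$, the clustering error requires $\exp(\Theta(\varepsilon^{-1/(b-1)}))$ centroids in high dimension. Our bound requires $O(\varepsilon^{-1/(b-1)}\log^2n)$. Apart from the logarithmic factor, no subspace of any kind can do better. The results do not say that K-Means is superior to random sub-clusters. They say that it keeps their guarantee, up to this factor, while also minimizing the clustering error.

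For classification, let $\delta_j^2=j^{-a}$ with $1<a<b+1$. Then $\kappa=\Theta(\nu^{1-a})$, and Theorem 4.2 bounds the misclassification rate by
$$2\exp\Big(-\Omega\big(\nu^{\,b+1-a}/\log^{2b}n\big)\Big).$$
For comparison, the Bayes rule that knows all parameters and uses the first $\nu$ principal components has squared Mahalanobis distance $\sum_{j\le\nu}j^{b-a}$. Its error is $\exp(-\Theta(\nu^{b+1-a}))$. The approximation algorithm attains the same exponent up to logarithmic factors.

## 6 Conclusions

For normal classes, the scatter matrix of optimal K-Means centroids dominates a Wishart matrix in the Laplace transform order. This holds for every covariance matrix, dimension and sample size. The centroids therefore need not be close to the data points in order to be useful. The number needed for low rank approximation and for generalized discriminant analysis is nearly linear in the effective dimension.

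Three questions remain. We do not know whether the factor $L^2$ in Theorem 3.2 can be removed, and our constants are too large to account numerically for the eight sub-clusters used in [16]. The proof of Lemma 3.1 uses exact maximization, so Lloyd's iteration needs a separate argument. Finally, Remark 3.3 rules out a worst-case version, and the range of non-normal distributions for which the bounds hold is open.
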